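# A SHORT PROOF OF THE LARGE DIMENSIONAL ASYMPTOTICS OF MULTI-TASK LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The performance of a multitask least square support vector machine is governed by the law of its score at a new data point. Tiomoko, Louart and Couillet stated that this law is asymptotically Gaussian for large concentrated data. They derived its mean and variance from first and second order deterministic equivalents of resolvents.

This article obtains the mean, the variance and the law from one integration by parts formula. The proof is self-contained, and its only random matrix computation is that of a normalized trace. The original statement needs a correction: the score behaves as a fixed projection of the test vector plus an independent Gaussian noise, so it is asymptotically Gaussian exactly when this projection is. This holds for Gaussian and spherical data, but not for all concentrated data. No bound on the class means is required.

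***Index Terms*—** Multitask Learning, Random Matrix Theory, Leave-One-Out, Stein's Method.

## 1. INTRODUCTION

When several classification problems resemble each other, training them jointly can reduce the error on each. A standard way to do so is to keep their separating hyperplanes close to a common one [2]. The least square version of this method, MTL-LSSVM [3], has an explicit solution.

Tiomoko, Louart and Couillet [1] studied this solution when dimension and sample size grow proportionally. Their Theorem 1 states that the score of a test point is asymptotically Gaussian, with explicit mean and variance. Their proof sketch computes these moments from a lemma listing five deterministic equivalents, two of them quadratic in the resolvent, and refers to [4] for the tools. The longer study [5, Appendix A.3] treats task-wise centered data and reduces normality to that of projections of the test vector.

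Such projections need not be Gaussian. For a single task, Mai and Liao [6] established the effect of this on linear factor mixtures. Yaakoubi et al. [7], assuming a Gaussian behavior of the estimator, described the score as a fixed projection plus Gaussian noise. Zhang et al. [8] proved this description under a Poincaré inequality, using a Stein kernel and a Hamilton–Jacobi interpolation. Their losses have bounded slope, which excludes the square loss. These three works handle non-quadratic losses, but assume bounded means and penalize every coordinate. The form of the limit below, and the resulting normality criterion, are due to them.

The present article gives a short proof for the model of [1]. The theorem cannot be proved word for word: its formulas contain misprints (Section 3.4), and its Gaussian conclusion is false for some data satisfying its assumptions (Section 4.2). With no additional assumption, we prove the corrected mean and variance formulas and determine the limit law. The Gaussian conclusion follows in every case where it is true.

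Two observations shorten the proof. First, one change of coordinates disposes of the intercepts and of class means of any size. Second, averaging over the test point *before* leaving out a training point turns the normal equations into an integration by parts formula. Constant, linear and exponential test functions then give the mean, the variance and the law. This replaces the equivalents for bilinear forms of the resolvent, the second order equivalents and the separate central limit theorem.

The underlying tools are classical. We use leave-one-out as in [9], the trace computation of [10], and the monotonicity argument of Yates [11], already applied to such fixed points in [4]. The last step is Stein's method [12] in Tikhomirov's form [13]. Stein's method was combined with leave-one-out for spin glasses in [14].

Section 2 recalls the model, Section 3 proves the result, and Section 4 applies the normality criterion.

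**Notation.** The canonical basis of $\mathbb R^k$ is $(e_i)$, $\imath^2=-1$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $Y=O(\varepsilon_n)$ if $(\mathbb E\|Y\|^q)^{1/q}\le K_q\varepsilon_n$ for every $q\ge1$ and all large $n$, uniformly in the indices of $Y$. Such bounds can be added, multiplied (Hölder) and passed through conditional expectations (Jensen). We write $Y\simeq Y'$ if $Y-Y'=O(n^{-1/2})$.

## 2. SETTING AND ASSUMPTIONS

Fix $k\ge1$ and $\gamma,\lambda>0$, and put $N=kp$. The matrix $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ has independent columns, divided into $2k$ classes. Class $a=(i,j)$ is class $j\in\{1,2\}$ of task $i$. It contains $n_a$ vectors, with mean $\mu_a$, covariance $\Sigma_a$ and label $y_a=(-1)^{j-1}$. The letters $a,c$ denote classes, and $\ell\in c$ means that $x_\ell$ is in class $c$.

Let $y\in\mathbb R^n$ collect the labels. If $x_\ell$ belongs to task $i$, the $\ell$-th column of $Z$ is $e_i\otimes x_\ell$ and the $\ell$-th row of $P$ is $e_i^{\mathsf T}$. Set
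$$A=\Big(\tfrac2\lambda I_k+\mathbb 1_k\mathbb 1_k^{\mathsf T}\Big)\otimes I_p,\qquad Q=\Big(\tfrac1NZ^{\mathsf T}AZ+\tfrac1\gamma I_n\Big)^{-1}.$$
The score of $x$ for task $i$ is
$$g_i(x)=\tfrac1N(e_i\otimes x)^{\mathsf T}AZ\alpha+b_i,\qquad \alpha=Q(y-Pb),\quad b=(P^{\mathsf T}QP)^{-1}P^{\mathsf T}Qy.$$
A test vector of class $a$ is independent of $X$ and distributed as a training vector of that class.

**Assumption 1** (Concentration)**.** *There are constants $K,K'>0$ such that every $f:\mathbb R^{p\times n}\to\mathbb R$ that is $1$-Lipschitz for the Frobenius norm satisfies*
$$\mathbb P(|f(X)-\mathbb Ef(X)|\ge t)\le Ke^{-(t/K')^2},\qquad t>0.$$

In particular, $f(X)-\mathbb Ef(X)=O(1)$.

**Assumption 2** (Growth rate)**.** *As $n\to\infty$, the ratios $n/p$ and $n_a/n$ have finite positive limits.*

These are the assumptions of [1] without its conditions on the means.

## 3. MAIN RESULT

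### 3.1. The score and its deterministic counterpart

To a vector $x$ of task $i$, attach $z=A^{1/2}(e_i\otimes x)$ and $u=(z,e_i)\in\mathbb R^{N+k}$. Then $g_i(x)=u^{\mathsf T}\theta$, where $\theta=(\frac1NA^{1/2}Z\alpha,\,b)$.

The relation $Q^{-1}\alpha=y-Pb$ says that $\alpha_\ell/\gamma$ is the residual $\rho_\ell=y_\ell-u_\ell^{\mathsf T}\theta$. The definition of $b$ says that $P^{\mathsf T}\alpha=0$. Hence, with $R=\gamma^{-1}\operatorname{diag}(I_N,0_k)$ and $H=R+\frac1N\sum_\ell u_\ell u_\ell^{\mathsf T}$,
$$R\theta=\frac1N\sum_\ell\rho_\ell u_\ell,\qquad\text{that is,}\qquad H\theta=\frac1N\sum_\ell y_\ell u_\ell.\tag{1}$$

For class $a$, put
$$\nu_a=\mathbb Ez,\quad S_a=\operatorname{Cov}z,\quad C_a=\mathbb E[zz^{\mathsf T}],\quad \bar u_a=\mathbb Eu,\quad U_a=\mathbb E[uu^{\mathsf T}].$$
For $\delta\in[0,\infty)^{2k}$, let
$$G(\delta)=\Big(\frac1\gamma I_N+\sum_a\frac{n_aC_a}{N(1+\delta_a)}\Big)^{-1},\qquad \Phi_a(\delta)=\frac1N\operatorname{tr}(C_aG(\delta)).$$

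**Lemma 1** (Fixed point)**.** *The map $\Phi$ has a unique fixed point $\Delta$. If $\|\delta-\Phi(\delta)\|_\infty\le\varepsilon<1$, then*
$$1-\varepsilon\le\frac{1+\delta_a}{1+\Delta_a}\le1+\varepsilon\quad\text{for all }a.$$

*Proof.* The map is continuous, bounded and nondecreasing, so its iterates from $0$ increase to a fixed point $\Delta$.

Let $\delta,\delta'$ solve the equation up to errors $\varepsilon,\varepsilon'$, and let $t=\max_a(1+\delta_a)/(1+\delta'_a)$ be attained at $a$. If $t\ge1$, then $G(\delta)\preceq tG(\delta')$, so
$$t(1+\delta'_a)=1+\delta_a\le1+\varepsilon+t(\delta'_a+\varepsilon').$$
Thus $t(1-\varepsilon')\le1+\varepsilon$, which also holds if $t<1$. Apply this to $(\delta,\Delta)$ and to $(\Delta,\delta)$. The case $\varepsilon=0$ gives uniqueness. □

Write $G=G(\Delta)$ and define
$$\kappa_a=\frac{n_a}{N(1+\Delta_a)},\qquad T_{ac}=\frac{n_c\operatorname{tr}(C_aGC_cG)}{N^2(1+\Delta_c)^2}\ge0.$$
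Since $\sum_c\kappa_cC_c\preceq G^{-1}$, we have
$$\sum_cT_{ac}(1+\Delta_c)\le\Delta_a.\tag{2}$$
So $T$ contracts the norm $\max_a|v_a|/(1+\Delta_a)$ by the factor $\max_a\Delta_a/(1+\Delta_a)$. Therefore $(I-T)^{-1}$ exists, has nonnegative entries, and is bounded when $\Delta$ is.

Let $\bar H(\delta)=R+\sum_a\frac{n_a}{N(1+\delta_a)}U_a$, which is positive definite, and $\bar H=\bar H(\Delta)$. The deterministic counterpart of (1) is
$$\bar H\bar\theta=\sum_a\kappa_ay_a\bar u_a,\qquad\bar\theta=(\bar w,\bar b).\tag{3}$$
For a test vector of class $a=(i,j)$, the projection $\bar g=u^{\mathsf T}\bar\theta$ has mean and variance
$$m_a=\nu_a^{\mathsf T}\bar w+\bar b_i,\qquad s_a^2=\bar w^{\mathsf T}S_a\bar w.$$
Let $L_a(\vartheta)=\mathbb E_u(y_a-u^{\mathsf T}\vartheta)^2$, where $\mathbb E_u$ integrates over the test vector only. Finally, set
$$\bar L_a=L_a(\bar\theta)=(y_a-m_a)^2+s_a^2,\qquad \tau_a^2=\big[(I-T)^{-1}T\bar L\big]_a,\qquad \sigma_a^2=s_a^2+\tau_a^2.\tag{4}$$

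### 3.2. Leave-one-out estimates

Define $H_\ell$ and $\theta_\ell$ by omitting sample $\ell$ from $H$ and from the second equation in (1).

**Change of coordinates.** The matrix $\Omega=R+\sum_a\bar u_a\bar u_a^{\mathsf T}$ is positive definite. We first compare it with $H_\ell$.

Let $\hat u_a=\bar u_a+\epsilon_a$ be the empirical mean of class $a$, with sample $\ell$ omitted. By Cauchy–Schwarz, $\hat u_a\hat u_a^{\mathsf T}\preceq\frac N{n_a-1}H_\ell$. The last $k$ coordinates of $\epsilon_a$ vanish, so $\epsilon_a\epsilon_a^{\mathsf T}\preceq\gamma\|\epsilon_a\|^2R$. Thus
$$\Omega\preceq\Big(1+2\sum_a\Big[\frac N{n_a-1}+\gamma\|\epsilon_a\|^2\Big]\Big)H_\ell.$$
The factor is $O(1)$, because each coordinate of $\epsilon_a$ is a centered $O(n^{-1/2})$-Lipschitz function of $X$.

Until the end of Section 3.3, replace $u$ by $\Omega^{-1/2}u$, each parameter $\vartheta$ by $\Omega^{1/2}\vartheta$, and $R$ by $\Omega^{-1/2}R\Omega^{-1/2}$. The objects $\bar u_a,U_a,H,H_\ell,\bar H(\delta)$ change accordingly and keep their names. The scores and equations (1) and (3) are preserved. Now $\Omega=I$, so
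$$\|R\|\le1,\qquad\|\bar u_a\|\le1,\qquad H^{-1}\preceq H_\ell^{-1}=O(1).$$
The map $x\mapsto u$ is $\sqrt{\gamma\|A\|}$-Lipschitz. Indeed, in the old coordinates its increments $v$ satisfy $v=\sqrt\gamma R^{1/2}v$, and $\|\Omega^{-1/2}R^{1/2}\|\le1$.

By (1) and Cauchy–Schwarz, $\theta^{\mathsf T}H\theta\le n/N$. Hence $\theta=O(1)$, and likewise $\theta_\ell=O(1)$.

**Linear and quadratic forms.** Let $u$ be of class $a$. If the vector $v=O(1)$ and the matrix $B=O(1)$ are independent of $u$, then
$$v^{\mathsf T}u=O(1),\qquad\tfrac1Nu^{\mathsf T}Bu\simeq\tfrac1N\operatorname{tr}(U_aB).\tag{5}$$
To see this, condition on $v,B$ and rescale them. The first bound follows from Assumption 1 and $\|\bar u_a\|\le1$. It gives $U_a=O(1)$ and $u=O(\sqrt n)$. For the second, symmetrization and linearity reduce us to $0\preceq B\preceq I$. Then $Y=\|B^{1/2}u\|$ satisfies $Y-\mathbb EY=O(1)$ and $\mathbb EY=O(\sqrt n)$, so $Y^2-\mathbb EY^2=O(\sqrt n)$.

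**Removing one sample.** Put $d_\ell=\frac1Nu_\ell^{\mathsf T}H_\ell^{-1}u_\ell\ge0$ and $r_\ell=y_\ell-u_\ell^{\mathsf T}\theta_\ell$. Both are $O(1)$ by (5). From $H=H_\ell+\frac1Nu_\ell u_\ell^{\mathsf T}$ and $H(\theta-\theta_\ell)=\frac1Nr_\ell u_\ell$, we get
$$H^{-1}u_\ell=\frac{H_\ell^{-1}u_\ell}{1+d_\ell},\qquad\rho_\ell=\frac{r_\ell}{1+d_\ell},\qquad\theta-\theta_\ell=\frac{\rho_\ell}NH_\ell^{-1}u_\ell=O(n^{-1/2}).\tag{6}$$

**Self-averaging.** We use Burkholder's inequality [15] in the following form: for martingale differences $D_\ell$ and $q\ge2$,
$$\Big\|\sum_\ell D_\ell\Big\|_{L^q}^2\le K_q\sum_\ell\|D_\ell\|_{L^q}^2.$$
Let $Y,Y_1,\dots,Y_n$ be integrable functions of $X$, with $Y_\ell$ not depending on $x_\ell$. The $\ell$-th Doob martingale difference of $Y$ is also that of $Y-Y_\ell$. Hence
$$Y-Y_\ell=O(1/n)\text{ for all }\ell\quad\Longrightarrow\quad Y_\ell\simeq Y\simeq\mathbb EY.\tag{7}$$
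In particular, let $\varphi$ be a deterministic $C^2$ function with $\|\nabla\varphi(0)\|$ and $\sup\|\nabla^2\varphi\|$ bounded. By (6) and (5),
$$\varphi(\theta)-\varphi(\theta_\ell)=\tfrac{\rho_\ell}N\nabla\varphi(\theta_\ell)^{\mathsf T}H_\ell^{-1}u_\ell+O(1/n)=O(1/n),$$
and therefore
$$\varphi(\theta_\ell)\simeq\varphi(\theta)\simeq\mathbb E\varphi(\theta).\tag{8}$$

**Lemma 2** (Traces)**.** *The quantities $\Delta$, $\bar H^{-1}$ and $\bar\theta$ are bounded. For $\ell\in c$,*
$$d_\ell\simeq\Delta_c,\qquad\tfrac1N\operatorname{tr}(U_aH_\ell^{-1}U_c\bar H^{-1})\simeq\tfrac1N\operatorname{tr}(C_aGC_cG).$$

*Proof.* For bounded $\delta$, the matrix $\bar H(\delta)^{-1}$ is bounded, since $U_a\succeq\bar u_a\bar u_a^{\mathsf T}$ and $\Omega=I$. In the old coordinates, block inversion writes it as $\operatorname{diag}(G(\delta),0_k)$ plus a positive semidefinite matrix of rank $k$. In the new coordinates both summands remain positive semidefinite, hence are bounded. The second thus contributes $O(1/n)$ to the following normalized traces, which do not depend on the coordinates:
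$$\begin{aligned}\tfrac1N\operatorname{tr}(U_a\bar H(\delta)^{-1})&\simeq\Phi_a(\delta),\\ \tfrac1N\operatorname{tr}(U_a\bar H(\delta)^{-1}U_c\bar H(\delta)^{-1})&\simeq\tfrac1N\operatorname{tr}(C_aG(\delta)C_cG(\delta)).\end{aligned}\tag{9}$$

For deterministic bounded $B$, let $\Lambda(B)=\frac1N\mathbb E\operatorname{tr}(BH^{-1})$. The matrix $H_\ell^{-1}-H^{-1}=O(1)$ has rank one, so (7) gives $\frac1N\operatorname{tr}(BH_\ell^{-1})\simeq\Lambda(B)$.

Take $\delta_c=\Lambda(U_c)$, which is nonnegative and bounded. By (5), $d_\ell\simeq\delta_c$ for $\ell\in c$. Expanding the last factor in $B=BH^{-1}H$ and using (6) and (5),
$$\frac1N\operatorname{tr}B=\Lambda(RB)+\frac1N\sum_\ell\mathbb E\,\frac{u_\ell^{\mathsf T}BH_\ell^{-1}u_\ell}{N(1+d_\ell)}\simeq\Lambda(\bar H(\delta)B).$$
Replacing $B$ by $\bar H(\delta)^{-1}B$ yields $\Lambda(B)\simeq\frac1N\operatorname{tr}(B\bar H(\delta)^{-1})$.

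For $B=U_a$, this and (9) give $\delta\simeq\Phi(\delta)$. By Lemma 1, $\Delta$ is bounded and $\delta\simeq\Delta$. So $\bar H^{-1}$ and $\bar\theta$ are bounded, and $\bar H(\delta)^{-1}\simeq\bar H^{-1}$. The last claim follows from the choice $B=U_c\bar H^{-1}U_a$ and from (9) at $\Delta$. □

### 3.3. Asymptotic law of the score

For a test vector of class $a=(i,j)$, write
$$g=g_i(x)=\bar g+\eta,\qquad\eta=u^{\mathsf T}(\theta-\bar\theta).$$
The next lemma says that $\eta$ integrates by parts like a centered Gaussian variable independent of $u$.

**Lemma 3** (Integration by parts)**.** *Let $h=h(u)=O(1)$, and let $f$ be a $C^2$ function on $\mathbb R$ with $f(0)$, $f'$ and $f''$ bounded. Both may be complex valued. Then, uniformly under these bounds,*
$$\mathbb E[h\,\eta f(\eta)]\simeq\hat\tau_a^2\,\mathbb E[hf'(\eta)],\qquad\text{where }\ \hat\tau_a^2=\sum_cT_{ac}\,\mathbb EL_c(\theta).$$

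*Proof.* Average over the test vector first, by setting
$$F(\vartheta)=\bar H^{-1}\,\mathbb E_u\big[u\,hf(u^{\mathsf T}(\vartheta-\bar\theta))\big],\qquad\chi(\vartheta)=\mathbb E_u\big[hf'(u^{\mathsf T}(\vartheta-\bar\theta))\big].$$
By (5) and Hölder's inequality, the product of $h$ with at most three factors $v^{\mathsf T}u$, for unit vectors $v$, has bounded $L^1$ norm. So $F(\bar\theta)$, $\chi$, $\nabla\chi$ and the derivatives $F',F''$ are bounded in operator norm, uniformly in $n$ and $\vartheta$.

Let $\psi_c(\vartheta)=y_c\bar u_c-U_c\vartheta$. Equations (1) and (3) give
$$\bar H(\theta-\bar\theta)=\frac1N\sum_\ell\rho_\ell u_\ell-\sum_c\kappa_c\psi_c(\theta).$$
Taking the product with $F(\theta)$ and then expectations,
$$\mathbb E[h\,\eta f(\eta)]=\frac1N\sum_c\sum_{\ell\in c}\mathbb E\Big[\rho_\ell u_\ell^{\mathsf T}F(\theta)-\frac{\psi_c(\theta)^{\mathsf T}F(\theta)}{1+\Delta_c}\Big].\tag{10}$$

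Fix $\ell\in c$ and expand $u_\ell^{\mathsf T}F(\theta)$ to first order at $\theta_\ell$, using (6). The remainder is at most a constant times $\|u_\ell\|\,\|\theta-\theta_\ell\|^2=O(n^{-1/2})$. The two main terms are $O(1)$ by (5), so Lemma 2 lets us replace $\rho_\ell$ by $r_\ell/(1+\Delta_c)$:
$$\rho_\ell u_\ell^{\mathsf T}F(\theta)\simeq\frac{r_\ell u_\ell^{\mathsf T}F(\theta_\ell)}{1+\Delta_c}+\frac{r_\ell^2}{(1+\Delta_c)^2}\cdot\frac1Nu_\ell^{\mathsf T}F'(\theta_\ell)H_\ell^{-1}u_\ell.$$

In the first term, integrating the numerator over $u_\ell$ gives $\psi_c(\theta_\ell)^{\mathsf T}F(\theta_\ell)\simeq\psi_c(\theta)^{\mathsf T}F(\theta)$. This cancels the subtracted term in (10).

In the second term, apply (5) to $u_\ell$, then to $u$, and use Lemma 2:
$$\begin{aligned}\tfrac1Nu_\ell^{\mathsf T}F'(\theta_\ell)H_\ell^{-1}u_\ell&\simeq\tfrac1N\operatorname{tr}\big(F'(\theta_\ell)H_\ell^{-1}U_c\big)\\&=\mathbb E_u\Big[hf'(u^{\mathsf T}(\theta_\ell-\bar\theta))\,\tfrac1Nu^{\mathsf T}H_\ell^{-1}U_c\bar H^{-1}u\Big]\\&\simeq\chi(\theta_\ell)\,\tfrac1N\operatorname{tr}(C_aGC_cG).\end{aligned}$$
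The last expression does not involve $u_\ell$. Integrating $r_\ell^2$ over $u_\ell$ gives $L_c(\theta_\ell)$, and $L_c(\theta_\ell)\simeq\mathbb EL_c(\theta)$ by (8). Also, $\mathbb E\chi(\theta_\ell)\simeq\mathbb E\chi(\theta)=\mathbb E[hf'(\eta)]$. Summing over $\ell$ in (10) proves the lemma. □

Since the parameters depend on $n$, we write $Y\to\mathcal N(m,\sigma^2)$ when the Lévy distance between the two laws tends to zero. For $\sigma$ between positive constants, this means that $(Y-m)/\sigma$ converges in distribution to $\mathcal N(0,1)$.

**Theorem 1.** *Under Assumptions 1–2, let $x$ be a test vector of class $a=(i,j)$. For each fixed $t\in\mathbb R$,*
$$\mathbb E[g_i(x)]\simeq m_a,\qquad\operatorname{Var}[g_i(x)]\simeq\sigma_a^2,\qquad\mathbb E\,e^{\imath tg_i(x)}\simeq e^{-\tau_a^2t^2/2}\,\mathbb E\,e^{\imath t\bar g}.\tag{11}$$
*These relations also hold with their left sides conditioned on $X$. Moreover,*
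$$g_i(x)\to\mathcal N(m_a,\sigma_a^2)\quad\text{if and only if}\quad\bar g\to\mathcal N(m_a,s_a^2).\tag{12}$$

*Proof.* We apply Lemma 3 three times.

*Mean.* Take $f=1$, with $h=1$ and then $h=\bar g$. This gives $\mathbb E\eta\simeq0$ and $\mathbb E[\bar g\eta]\simeq0$. In particular, $\mathbb Eg\simeq m_a$.

*Variance.* Take $f(\eta)=\eta$ and $h=1$. This gives $\mathbb E\eta^2\simeq\hat\tau_a^2$, so for every class
$$\mathbb EL_a(\theta)=\mathbb E(y_a-\bar g-\eta)^2\simeq\bar L_a+\hat\tau_a^2.$$
The vector $\hat\tau^2$ therefore satisfies $\hat\tau^2\simeq T(\bar L+\hat\tau^2)$. By (2) and Lemma 2, $(I-T)^{-1}$ is bounded. Hence $\hat\tau_a^2\simeq\tau_a^2$ and $\operatorname{Var}g\simeq s_a^2+\tau_a^2$.

*Law.* Let $\phi(\omega)=\mathbb Ee^{\imath t\bar g+\imath\omega\eta}$. Take $f(\eta)=e^{\imath\omega\eta}$ and $h=e^{\imath t\bar g}$. This gives $\phi'(\omega)\simeq-\tau_a^2\omega\phi(\omega)$, uniformly for $|\omega|\le|t|$. Integrating the derivative of $e^{\tau_a^2\omega^2/2}\phi(\omega)$ from $0$ to $t$ completes (11).

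The conditional statements follow from (8), applied to $\bar u_a^{\mathsf T}\vartheta$, $\vartheta^{\mathsf T}U_a\vartheta$ and $\mathbb E_ue^{\imath tu^{\mathsf T}\vartheta}$.

All laws in (12) have bounded second moments. By tightness and Lévy's continuity theorem, each convergence means that the difference of characteristic functions tends to zero pointwise. By (11), the first difference is $e^{-\tau_a^2t^2/2}$ times the second, up to $o(1)$. As $\tau_a$ is bounded, (12) follows. □

The classification error follows. Let $\mathcal Q$ be the standard Gaussian tail function. If $\liminf\tau_a>0$, the convolution in (11) has a bounded density, so uniformly in the threshold $\zeta$,
$$\mathbb P(g_i(x)\le\zeta)=\mathbb E\,\mathcal Q\Big(\frac{\bar g-\zeta}{\tau_a}\Big)+o(1).$$
When the convergences in (12) hold and $\liminf\sigma_a>0$, this probability is $\mathcal Q((m_a-\zeta)/\sigma_a)+o(1)$. For $a=(i,1)$ and $\zeta=(m_{i1}+m_{i2})/2$, we recover the error $\mathcal Q\big(\frac{m_{i1}-m_{i2}}{2\sigma_{i1}}\big)$ of [1].

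### 3.4. Discussion of the formulas

We now put (3) and (4) in the form used in [1], where $G$ is denoted $\bar{\tilde Q}$. Let $\tilde y=y-P\bar b$. Let $V$ be the $N\times n$ matrix whose column $\ell\in c$ is $\nu_c/(1+\Delta_c)$. In the notation of [1], $V=A^{1/2}M_\Delta J^{\mathsf T}$.

The two block rows of (3) read $\bar w=\frac1NGV\tilde y$ and $P^{\mathsf T}\bar Q\tilde y=0$. Here $\bar Q=\gamma(D-\frac1NV^{\mathsf T}GV)$, and $D$ is diagonal with entry $1/(1+\Delta_c)$ at $\ell\in c$. The matrix $P^{\mathsf T}\bar QP/(\gamma N)$ is a Schur complement of $\bar H$, hence invertible. Thus
$$m_a=\tfrac1{kp}(e_i\otimes\mu_a)^{\mathsf T}A^{1/2}GV\tilde y+\bar b_i,\qquad\bar b=(P^{\mathsf T}\bar QP)^{-1}P^{\mathsf T}\bar Qy,$$
which is the mean formula of [1].

For the variance, put $\Gamma=(I-T)^{-1}T$ and $\mathcal A_a=G(S_a+\sum_c\Gamma_{ac}C_c)G$. Let $\mathcal E_a$ and $\mathcal C_a$ be diagonal, with entries $N^2\Gamma_{ac}/n_c$ and $N(1+\Delta_c)\Gamma_{ac}/n_c$ at $\ell\in c$. Inserting $\bar L_c=\bar w^{\mathsf T}C_c\bar w+\tilde y_c^2-2\tilde y_c\nu_c^{\mathsf T}\bar w$ in (4) gives
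$$\sigma_a^2=\frac1{(kp)^2}\,\tilde y^{\mathsf T}\big(V^{\mathsf T}\mathcal A_aV+\mathcal E_a-2V^{\mathsf T}GV\mathcal C_a\big)\tilde y.$$
The three terms of the variance in [1] thus come from expanding a square.

The printed formulas need two kinds of correction. To match the normalization of the score, the weights $c_{ij}/c_0$ and the factor $1/p$ in the fixed point equation must be $n_{ij}/(kp)$ and $1/(kp)$. Also, the printed variance combines matrices of incompatible sizes. Its coefficients and the auxiliary matrices, including $\bar Q$, should be read as above. Since (11) identifies the actual moments, any other correct version agrees with this one up to $o(1)$.

## 4. EXAMPLES

Three data models are proposed in [1]: Gaussian vectors, spherical vectors, and their Lipschitz images.

### 4.1. Application to Gaussian and spherical data

Let the test vector be $x=\mu_a+\Sigma_a^{1/2}\xi$, with $\xi$ standard Gaussian or uniform on the sphere of radius $\sqrt p$. By rotation invariance, $\bar g$ has the law of $m_a+s_a\xi_1$. The coordinate $\xi_1$ is standard Gaussian, exactly or in the limit. So (12) gives
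$$g_i(x)\to\mathcal N(m_a,\sigma_a^2).$$

### 4.2. Application to a Lipschitz image of Gaussian data

Take all $n_a$ equal and $\mu=(1,0,\dots,0)^{\mathsf T}$. In every class let $x=y_a\mu+\xi$, where the coordinates of $\xi$ are independent, $\xi_1$ is uniform on $[-\sqrt3,\sqrt3]$, and the others are standard Gaussian.

The $2$-Lipschitz map $\sqrt3(2\mathcal Q-1)$ sends a standard Gaussian variable to this uniform law. Assumption 1 thus follows from Gaussian concentration [16]: a $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by at least $t$ with probability at most $2e^{-t^2/2}$. The means are bounded, so all the conditions of [1] hold.

By symmetry and Lemma 1, all $\kappa_a$ equal some $\kappa$, which is bounded away from zero by Lemma 2. Since $\nu_{i1}=-\nu_{i2}$, the matrix $\bar H$ is block diagonal, and (3) gives $\bar b=0$ and $\bar w=2\kappa GA^{1/2}(\mathbb 1_k\otimes\mu)$. The vector $\mathbb 1_k\otimes\mu$ is an eigenvector of $A$ with eigenvalue $\lambda'=k+2/\lambda$, and of $G^{-1}$ with eigenvalue $4\kappa\lambda'+1/\gamma$. Hence
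$$\bar g=\beta\,(y_a+\xi_1),\qquad\beta=\frac{2\kappa\lambda'}{4\kappa\lambda'+1/\gamma}.$$
Along any subsequence where $\beta$ and $\tau_a$ converge, (11) shows that the score converges to the convolution of a nondegenerate uniform law with a Gaussian law. The characteristic function of this limit has real zeros. The score is therefore not asymptotically Gaussian, for any choice of mean and variance.

## 5. CONCLUDING REMARKS

The asymptotics of MTL-LSSVM follow from its normal equations, tested against a function already averaged over the test point. The variance also takes a simple form, since (4) is equivalent to the $2k$ linear equations
$$\sigma_a^2=s_a^2+\sum_cT_{ac}\big[(y_c-m_c)^2+\sigma_c^2\big].$$
Each class thus adds noise to the score in proportion to its own mean square test error.

The mean and variance depend asymptotically only on the first two moments of the data. The classification error depends in addition on the law of one explicit projection. Tuning $\lambda$ on non-Gaussian data therefore calls for estimating this one-dimensional law as well.

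## 6. REFERENCES

[1] M. Tiomoko, C. Louart, and R. Couillet, "Large dimensional asymptotics of multi-task learning," in *ICASSP*, 2020, pp. 8787–8791.

[2] T. Evgeniou and M. Pontil, "Regularized multi-task learning," in *ACM SIGKDD*, 2004, pp. 109–117.

[3] S. Xu, X. An, X. Qiao, L. Zhu, and L. Li, "Multi-output least-squares support vector regression machines," *Pattern Recognition Letters*, vol. 34, pp. 1078–1084, 2013.

[4] C. Louart and R. Couillet, "Concentration of measure and large random matrices with an application to sample covariance matrices," arXiv:1805.08295, 2018.

[5] M. Tiomoko, R. Couillet, and H. Tiomoko Ali, "Large dimensional analysis and improvement of multi task learning," arXiv:2009.01591, 2020.

[6] X. Mai and Z. Liao, "The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures," arXiv:2410.05609, 2024.

[7] C. Yaakoubi, C. Louart, M. Tiomoko, and Z. Liao, "Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization," arXiv:2604.03146, 2026.

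[8] T. Zhang, C. Louart, M. Tiomoko, and Z. Liao, "An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization," arXiv:2611.27754, 2026.

[9] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu, "On robust regression with high-dimensional predictors," *Proceedings of the National Academy of Sciences*, vol. 110, 2013.

[10] J. W. Silverstein and Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *Journal of Multivariate Analysis*, vol. 54, 1995.

[11] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE Journal on Selected Areas in Communications*, vol. 13, 1995.

[12] C. Stein, "A bound for the error in the normal approximation to the distribution of a sum of dependent random variables," in *Sixth Berkeley Symposium*, vol. 2, 1972.

[13] A. N. Tikhomirov, "On the convergence rate in the central limit theorem for weakly dependent random variables," *Theory of Probability and Its Applications*, vol. 25, 1980.

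[14] S. Chatterjee and N. Crawford, "Central limit theorems for the energy density in the Sherrington–Kirkpatrick model," arXiv:0810.3279, 2008.

[15] D. L. Burkholder, "Distribution function inequalities for martingales," *Annals of Probability*, vol. 1, 1973.

[16] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.
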